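\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{A Sharp Pessimism Threshold for Iterative Plurality Voting
under Graded Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Sharp Pessimism Threshold for Iterative Voting}
\institute{}
\maketitle

\begin{abstract}
We ask how pessimistic voters must be for iterative plurality voting to
converge when their uncertainty about the poll is a belief function. Voters
put masses on nested $\ell_p$ neighborhoods of the scores
($1\le p<\infty$), use the Hurwicz criterion, and count only direct
improvements as gains. Suppose that the masses come from rescaled copies of a
bounded nonincreasing density with tail $T$, and let
$D=\sup_r T(r)/T(2^{1/p}r)$. We prove that the critical Hurwicz index is
exactly $D/(1+D)$. Above it, every sequence of improving moves is finite,
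provided the voters' scales are large enough. Below it, there are elections
with many candidates in which improving moves cycle, even from the truthful
profile. Thus some index below $1$ guarantees convergence if and only if the
tail is doubling, which excludes bounded, exponential and Gaussian tails. In
particular, the recently announced threshold $1/2$ does not hold for arbitrary
improving moves. We prove a similar dichotomy for loss-averse voters who use
the pignistic probability.
\end{abstract}

\section{Introduction}

In iterative voting, voters observe the current scores and revise their
ballots one at a time. Under Plurality with exact information, the process
converges if each voter moves to the candidate whom she thereby elects, and
may cycle otherwise~\cite{mprj10,mprj17}. Real polls are inexact. Their error
has been described by a probability~\cite{mw93}, and by a set of scores around
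the poll~\cite{mlr14}. For sets, Meir~\cite{meir15} proved convergence when the
distance treats each candidate separately, as $\ell_\infty$ does, and asked
about other distances.

Surugue and Destercke~\cite{sd26} placed both descriptions in one model. A
voter spreads belief masses over growing neighborhoods of the poll, and weighs
her lower and upper expected gains with a Hurwicz index $\alpha$ that measures
pessimism. They state that, for decreasing masses on finitely many $\ell_1$
neighborhoods, $\alpha>1/2$ ensures convergence. They also give a cycle for a
probabilistic criterion, and suggest that optimism is to blame. This raises a
question that neither sets nor probabilities alone can express: \emph{given
the way a voter's belief decays away from the poll, how much pessimism is
needed for convergence?}

We answer it for the utility of~\cite{sd26} that counts only direct
improvements as gains, and for masses obtained by rescaling a bounded
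nonincreasing density. The answer is governed by the tail of the belief.
\begin{itemize}
\item For every $\ell_p$ distance with $p<\infty$, the critical index is
$D/(1+D)$, where $D$ is the doubling constant of the tail
(Theorem~\ref{thm:main}). Convergence above this value holds for any number of
candidates, any initial profile and any order of moves, once the scales are
large enough. For example, a tail $(1+r)^{-1}$ in $\ell_1$ has critical index
$2/3$, whereas for an exponential tail no index below $1$ suffices.
\item The lower bound comes from a travelling wave of votes
(Proposition~\ref{prop:cycle}). In each of its moves, the nearest harmful
scenario is almost $2^{1/p}$ times as far as the nearest useful one, and no
larger factor is possible at large distances. The wave also shows that the two
convergence theorems of~\cite{sd26} fail for arbitrary improving moves
(Corollary~\ref{cor:bounded}).
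\item For voters who use the pignistic probability, and for a fixed large
number of candidates, some finite loss aversion guarantees convergence if and
only if a weighted tail is doubling (Theorem~\ref{thm:pig}). With independent
Gaussian errors, none does.
\end{itemize}
As in~\cite{sd26}, convergence refers to all sequences of improving moves. Our
cycles use many candidates and a chosen order of moves, and these moves need
not maximize the criterion. Sections~\ref{sec:model} and~\ref{sec:single} set
up the model, and Section~\ref{sec:multi} contains the results. The wave is
constructed in the appendix.

\section{Uncertainty model on scores}\label{sec:model}

\subsection{Plurality elections and pivotal scenarios}

There are finitely many voters and $m\ge3$ candidates. Each voter has a linear
order $\succ$ on the candidates and votes for one of them. The winner $\W(s)$
of a score vector $s$ is the candidate with the highest score, with ties broken
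by a fixed order. We write $e_x$ for the unit vector of candidate $x$.

Consider a voter who contemplates a \emph{move} from her ballot $a$ to a ballot
$b\ne a$. Let $t$ be the score vector of the other voters, and let
$g_x=\max_j t_j-t_x$ be the \emph{gap} of $x$. A \emph{scenario} is a vector
$z\in\Z^m$ that she regards as a possible value of $t$. Only score differences
matter, so we allow negative entries. Throughout, $1\le p<\infty$ is fixed,
distances are measured in $\|\cdot\|=\|\cdot\|_p$, and
\[\delta=2^{1/p}.\]

A \emph{pair} of the move is an ordered pair $(x,y)$ of distinct candidates
with $x=a$ or $y=b$. A scenario \emph{realizes} it if $\W(z+e_a)=x$ and
$\W(z+e_b)=y$. Every scenario in which the move changes the winner realizes a
pair.

\begin{lemma}\label{lem:pairs}
Let $(x,y)$ be a pair.
\begin{enumerate}
\item[(a)] If $z$ realizes it, then $z_x,z_y\ge\max_j z_j-1$. It remains
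realized if we raise $z_x$ and $z_y$ equally, or lower other coordinates.
\item[(b)] If all other coordinates are at most an integer $\mu$, some
$z_x,z_y\in\{\mu+1,\mu+2\}$ realize it. When $x\ne a$, we may also require
that $x$ wins under every ballot other than $b$.
\item[(c)] The nearest scenario to $t$ that realizes it is at distance between
$(\max(g_x,g_y)-1)/2$ and $g_x+g_y+4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b) with $x=a$, set $z_y=\mu+2$, and choose $z_x$ so
that $x$ loses to $y$ but beats $y$ with one more vote. If $x\ne a$, then
$y=b$, and we exchange the roles of $x$ and $y$. No third candidate exceeds
$\mu+1$, even with the voter's ballot. In (c), the lower bound follows from (a)
by comparing $x$ and $y$ with a leader of $t$. The upper bound is (b) with
$\mu=\max_j t_j$ and the other coordinates unchanged. \qed
\end{proof}

\subsection{Graded beliefs}

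For integers $k\ge1$, let $S_k=\{z\in\Z^m:\|z-t\|\le k\}$. Voter $i$ has masses
$\beta^i_k\ge0$ that sum to one. In the \emph{nested} model, $\beta_k^i$ is the
mass of $S_k$. In the \emph{partitioned} model, it is the mass of
$S_k\setminus S_{k-1}$, or of $S_1$ when $k=1$. These are the two families
of~\cite{sd26}, except that we allow infinitely many positive masses. We write
$T_i(x)=\sum_{k\ge x}\beta^i_k$, with $T_i(\infty)=0$.

To separate the shape of a belief from its size, fix a random radius $R>0$ with
a bounded nonincreasing density $\varphi$ and tail $T(r)=\Pr(R>r)$. A voter
with \emph{shape} $\varphi$ and \emph{scale} $\lambda_i\ge1$ has the
nonincreasing masses $\beta^i_k=\Pr(\lceil\lambda_iR\rceil=k)$. Then
\begin{equation}\label{eq:tail}
T(x/\lambda_i)\le T_i(x)\le T((x-1)/\lambda_i).
\end{equation}

\subsection{Relations to existing models}

A single positive mass gives the local-dominance model of Meir, Lev and
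Rosenschein~\cite{mlr14}. Lev et al.~\cite{lmop19} use nested neighborhoods
without numerical masses. The convergence theorems of~\cite{meir15,lmop19} rest
on a \emph{clique property}: any two possible winners can be tied for first
place. Meir observes that $\ell_1$ violates it. Our upper bound adapts his
argument, after measuring how badly the property can fail.

Cycles under uncertain information are known for simultaneous
updates~\cite{kloeckner,wbw26} and for elections on several
issues~\cite{kmrx23}. Here voters move one at a time in a single election.

\section{Single-step decision model}\label{sec:single}

\subsection{The value of a move}

Call a pair $(x,y)$ \emph{good} if $y=b\succ x$, and \emph{bad} if $x\succ y$.
So the bad pairs are $(a,y)$ with $y\prec a$, and $(x,b)$ with $x\succ b$. Let
$G$ and $B$ be the sets of scenarios that realize a good and a bad pair. Let
$d_G$ and $d_B$ be their distances from $t$, which are infinite for empty sets.

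The \emph{direct utility} of the move is $1$ on $G$, $-1$ on $B$, and $0$
elsewhere. It is the utility by which~\cite{sd26} encodes direct replies, and
we use it unless stated otherwise. The \emph{sign utility}, used in the
convergence theorems of~\cite{sd26}, also gives $1$ when the move elects a
better candidate other than $b$. Proposition~\ref{prop:sign} will explain our
choice.

The lower expectation $\underline{\mathbb E}$ is the mass-weighted sum of the
minima of the utility over the focal sets. The upper expectation
$\overline{\mathbb E}$ uses the maxima. For a voter with Hurwicz index
$\alpha\in[0,1)$, a move is \emph{improving} if
$\alpha\underline{\mathbb E}+(1-\alpha)\overline{\mathbb E}>0$.

\begin{lemma}\label{lem:value}
In both the nested and the partitioned model,
\[\alpha\underline{\mathbb E}+(1-\alpha)\overline{\mathbb E}
=(1-\alpha)T_i(d_G)-\alpha T_i(d_B).\]
\end{lemma}

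\begin{proof}
The $k$th focal set contains $t+ke_{\W(t)}$, where the ballot is irrelevant. So
its maximum is $1$ or $0$ according to whether it meets $G$, and its minimum is
$-1$ or $0$ according to whether it meets $B$.

It remains to check that it meets $G$ exactly when $k\ge d_G$, and likewise for
$B$. For nested sets this is clear. For the partition, start from a nearest
scenario of $G$, and repeatedly remove one vote from a candidate outside the
realized pair. We stay in $G$, and the distance tends to infinity in steps of
size at most one. Hence we visit every cell with $k\ge d_G$. \qed
\end{proof}

\subsection{Cautious moves}

The \emph{level} of a pair $(x,y)$ is $\min(t_x,t_y)$. A move is
\emph{cautious} if some good pair has a strictly higher level than every bad
pair. A move can look safe without being cautious.

\begin{example}
Let $p=1$. Two leaders are tied, and candidates $a,b,c$ are each $g$ votes
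behind. The voter ranks $b$ first, then the leaders, then $a$, then $c$. The
move from $a$ to $b$ is not cautious, because of the bad pair $(a,c)$. However,
it helps once $b$ catches up, and hurts only if both $a$ and $c$ do. Thus
$d_G=g+O(1)$ and $d_B=2g+O(1)$.
\end{example}

This example is extremal.

\begin{lemma}\label{lem:geometry}
If a move is not cautious, then $d_B\le\delta(d_G+3)$.
\end{lemma}

\begin{proof}
We may assume $G\ne\emptyset$. Let $z=t+\xi$ be a nearest scenario of $G$,
realizing $(w,b)$, and put $\mu=\max_j z_j$. Choose $v\in\{w,b\}$ with
$t_v=\min(t_w,t_b)$. Then $\xi_v\ge\mu-1-t_v$ by Lemma~\ref{lem:pairs}(a).

Since the move is not cautious, some bad pair $(x,y)$ has $t_x,t_y\ge t_v$. Set
$z'_j=\min(z_j,t_j)$ for $j\notin\{x,y\}$, and realize $(x,y)$ with
$z'_x,z'_y\in\{\mu+1,\mu+2\}$. Write $\xi'=z'-t$. For $j\in\{x,y\}$ we have
$\xi_j<\xi'_j\le\xi_v+3$, and otherwise $\xi'_j=\min(\xi_j,0)$. In terms of
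positive and negative parts,
\[\|\xi'\|^p\le\|\xi^-\|^p+2(\xi_v^++3)^p
\le2\bigl(\|\xi^-\|^p+(\xi_v^++3)^p\bigr)\le2(\|\xi\|+3)^p.\]
The last step is the triangle inequality in the plane. \qed
\end{proof}

\section{Multi-step manipulations}\label{sec:multi}

\begin{definition}
An election \emph{converges} if every sequence of improving moves, from every
profile, is finite. Every maximal sequence then ends in an equilibrium. An
election \emph{cycles from the truth} if there is an infinite sequence of
improving moves from the truthful profile.
\end{definition}

For a shape $\varphi$, define
\[D=\sup_{r>0,\ T(r)>0}\frac{T(r)}{T(2^{1/p}r)}\in(1,\infty],
\qquad \alpha^*=\frac{D}{1+D},\]
with $\alpha^*=1$ if $D=\infty$. Tails with $D<\infty$ are called
\emph{doubling}, or of dominated variation~\cite{bgt}. This property does not
depend on $p$.

\begin{theorem}\label{thm:main}
Fix $1\le p<\infty$, a bounded nonincreasing density $\varphi$, and
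$\alpha\in[0,1)$. Consider voters with shape $\varphi$, nested or partitioned
beliefs, the direct utility and Hurwicz index $\alpha$.
\begin{enumerate}
\item[(i)] If $\alpha>\alpha^*$, there is $\lambda_0$ such that every election
with all scales at least $\lambda_0$ converges. If $D<\infty$ and $\alpha$ is
close enough to $1$, we may take $\lambda_0=1$.
\item[(ii)] If $\alpha<\alpha^*$, there is $m_0$ such that, for all $m\ge m_0$
and all $\lambda_0$, some election with $m$ candidates and all scales at least
$\lambda_0$ cycles from the truth.
\end{enumerate}
\end{theorem}

\begin{example}
For the Pareto tail $T(r)=(1+r)^{-\nu}$, we get $D=2^{\nu/p}$ and
$\alpha^*=1/(1+2^{-\nu/p})$. Every value in $(1/2,1)$ is therefore the critical
index of some belief. For uniform, exponential and half-normal radii,
$\alpha^*=1$.
\end{example}

\subsection{Convergence above the threshold}

The next proof follows the lowest-score argument of
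Meir~\cite[Theorem~5]{meir15}, which is also used in~\cite[Theorem~13]{lmop19}.

\begin{lemma}\label{lem:acyclic}
Every sequence of cautious moves is finite.
\end{lemma}

\begin{proof}
Otherwise there is a cycle of cautious moves. Let $X$ be the set of candidates
who gain, and hence also lose, a vote in it. Let $\mu$ be the least value of
$t_b$ over its moves. Each $c\in X$ has its lowest score just before it gains a
vote, so its score is always at least $\mu$. In any move, $t_c$ is the score of
$c$ just before or just after the move. Thus $t_c\ge\mu$ for $c\in X$.

Take a move from $a$ to $b$ with $t_b=\mu$, and let $\succ$ be the order of the
mover. Good pairs have level at most $\mu$, so bad pairs have level less than
$\mu$. Since $t_a\ge\mu$, every $c\prec a$ has $t_c<\mu$. Such a candidate lies
outside $X$, so its score stays below $\mu$ throughout the cycle.

At some point the same voter returns to $a$ from a candidate $a'\in X$, and
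necessarily $a'\succ a$. For that move, $(a',a)$ is a bad pair of level at
least $\mu$. Every good pair contains some $c\prec a$, and so has level less
than $\mu$. This move is not cautious, a contradiction. \qed
\end{proof}

We obtain a condition that needs neither a common shape nor monotone masses.

\begin{proposition}\label{prop:suff}
An election converges if each voter $i$, with index $\alpha_i$, satisfies
$(1-\alpha_i)T_i(x)\le\alpha_iT_i(\delta(x+3))$ for all $x\ge0$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:value} and~\ref{lem:geometry}, every improving move is
cautious. Apply Lemma~\ref{lem:acyclic}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(i)]
Here $D<\infty$, so $T$ is positive everywhere. The hazard rate $\varphi/T$ is
bounded by a constant $C$. This is clear on $(0,1]$, and for $r\ge1$
monotonicity gives
\[(1-1/\delta)\,r\,\varphi(r)\le T(r/\delta)-T(r)\le(D-1)T(r).\]
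Given $x\ge0$, put $u=\max(x-1,0)/\lambda_i$. By~\eqref{eq:tail} and
$\delta\le2$,
\[T_i(\delta(x+3))\ge T(\delta u+8/\lambda_i)
\ge e^{-8C/\lambda_i}\,\frac{T(u)}{D}
\ge e^{-8C/\lambda_i}\,\frac{T_i(x)}{D}.\]
So Proposition~\ref{prop:suff} applies as soon as
$\alpha/(1-\alpha)\ge De^{8C/\lambda_0}$. Both claims follow. \qed
\end{proof}

\subsection{Cycles below the threshold}

By Lemmas~\ref{lem:geometry} and~\ref{lem:acyclic}, every cycle contains a move
with $d_B\le\delta(d_G+3)$. Our main construction shows that the factor
$\delta$ is optimal, even if each voter is tied to a single radius.

\begin{proposition}\label{prop:cycle}
Let $1<\rho<\delta$. There is $m_0$, depending only on $p$ and $\rho$, with the
following property. For all $m\ge m_0$ and $r_0>0$, there are an election with
$m$ candidates, radii $r_i\ge r_0$, and an infinite sequence of moves from the
truthful profile, such that each move of each voter $i$ satisfies
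\[d_G\le r_i\qquad\text{and}\qquad d_B\ge\rho r_i.\]
Moreover, in some scenario within distance $r_i$ of $t$, the new ballot is
strictly better than every other ballot.
\end{proposition}

The proof is in Appendix~\ref{app}, and its idea is as follows. Place the
candidates on a line and let voters prefer those to the right. A hill of votes
can travel to the right if each voter jumps from its rear slope to the same
height on its front slope. A gain then needs one candidate to catch up with the
top, while a loss needs two.

To obtain a finite election, we close the line into a circle. Each voter must
then accept a worse candidate once per turn, which is safe only if her current
candidate is twice as far behind as her radius. We arrange this by making the
hill build a ramp, climb to twice its own height, and take the ramp down again.

\begin{proof}[of Theorem~\ref{thm:main}(ii)]
Put $\kappa=\alpha/(1-\alpha)<D$. There is $u>0$ with
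$T(u)>\kappa T(\delta u)$. By continuity, $T(u)>\kappa T(\rho u)$ for some
$\rho\in(1,\delta)$. Apply Proposition~\ref{prop:cycle} and give voter $i$ the
scale $\lambda_i=r_i/u$. If $r_0$ is large, then $\lambda_i\ge\max(\lambda_0,1)$
and~\eqref{eq:tail} gives
\[T_i(d_G)\ge T(u)>\kappa T(\rho u-1/\lambda_i)\ge\kappa T_i(d_B).\]
Every move is improving by Lemma~\ref{lem:value}. \qed
\end{proof}

\begin{remark}
Different scales are often unnecessary. Suppose that $T$ is positive and
$\liminf_{r\to\infty}T(r)/T(\rho r)>\alpha/(1-\alpha)$ for some
$\rho\in(1,\delta)$. Apply Proposition~\ref{prop:cycle} with a slightly larger
factor. For any fixed common scale, all moves are improving once $r_0$ is
large. So voters with identical beliefs can cycle for every $\alpha<\alpha^*$
under Pareto, exponential and half-normal tails.
\end{remark}

We now return to finitely many masses. The \emph{pessimistic} rule
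of~\cite{sd26} accepts a move if $\underline{\mathbb E}\ge0$ and
$\overline{\mathbb E}>0$. Its \emph{mixed} rule averages $\underline{\mathbb E}$
and the pignistic expectation, with weights $\alpha$ and $1-\alpha$.

\begin{corollary}\label{cor:bounded}
For every $p<\infty$, there is an election with finitely many strictly
decreasing masses per voter that cycles from the truth under the pessimistic
rule, and under the Hurwicz and mixed rules for every $\alpha<1$. This holds
for nested and partitioned beliefs, and for the direct and sign utilities.
\end{corollary}

\begin{proof}
In Proposition~\ref{prop:cycle}, take $r_0$ so large that
$\lceil r_i\rceil<\rho r_i$. Give voter $i$ strictly decreasing positive masses
on $1,\dots,\lceil r_i\rceil$. In each move, the union of her focal sets meets
$G$ and misses $B$. Hence the lower expectation is nonnegative, while the upper
and pignistic expectations are positive. \qed
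\end{proof}

Thus Theorems~1 and~2 of~\cite{sd26}, read as statements about all improving
sequences, are false. Their proofs apply Meir's theorem to $\ell_1$, which it
does not cover. By the last sentence of Proposition~\ref{prop:cycle}, the new
ballots are also undominated on $S_{\lceil r_i\rceil}$. They are therefore weak
local-dominance moves in the sense of~\cite{meir15}. For such moves in finite
elections, Meir's question has a negative answer for every $\ell_p$ with
$p<\infty$.

Heavy tails do not rescue the sign utility, so the restriction to direct gains
in Theorem~\ref{thm:main}(i) is necessary.

\begin{proposition}\label{prop:sign}
Suppose that all voters have the same masses, infinitely many of them positive,
and use the sign utility. For every $\alpha<1$, some election with three
candidates does not converge.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:value} still holds, with $G$ enlarged to all improvements. Let
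type I be $3\succ2\succ1$ and type II be $1\succ2\succ3$. Initially, candidate
$1$ has $n$ voters of each type, candidate $2$ has $n$ voters of type I and $n$
who never move, and candidate $3$ has $n$ voters of type II.

First, $n$ voters of type I move from $1$ to $3$. These moves have no bad pair,
so they are improving. Next, repeat $n$ times: a voter of type II moves from
$1$ to $2$, and a voter of type I moves from $2$ to $1$. In these moves
$t=(n-1,2n,2n)$, an improving pair consists of candidates $2$ and $3$, and
every bad pair contains $1$. So $d_G\le4$ and $d_B\ge n/2$, and the moves are
improving for large $n$. We have reached the initial position with the two
types, and candidates $1$ and $3$, exchanged. Hence the process can go on
forever. \qed
\end{proof}

\subsection{The case of pignistic probability}

The pignistic probability $P_i$ of a nested belief draws $k$ with probability
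$\beta_k^i$, and then draws a uniform point of $S_k$. Under a single
probability the Hurwicz index has no effect, so we measure pessimism by
\emph{loss aversion} $\kappa\ge1$. A move is now improving if
\[P_i(G)>\kappa P_i(B).\]
The case $\kappa=1$ is the pignistic rule. Equivalently, the direct utility
must have positive lower expectation over the probabilities proportional to
$fP_i$ with $1\le f\le\kappa$. This is Walley's constant odds-ratio
set~\cite{walley}. The relevant tail becomes
\[U(r)=\int_r^\infty\frac{\varphi(v)}{v}\,dv,\qquad
D_U=\sup_{r>0,\ U(r)>0}\frac{U(r)}{U(2r)}.\]

\begin{theorem}\label{thm:pig}
Fix $1\le p<\infty$ and a bounded nonincreasing density $\varphi$. Consider
pignistic voters with shape $\varphi$, arbitrary scales $\lambda_i\ge1$, the
direct utility and loss aversion $\kappa$.
\begin{enumerate}
\item[(i)] If $D_U<\infty$, then for every $m$ there is $\kappa$ such that all
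elections with $m$ candidates converge.
\item[(ii)] If $D_U=\infty$, then for every $m\ge m_0(p)$ and every $\kappa$,
some election with $m$ candidates cycles from the truth.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $U_i(x)=\sum_{k\ge x}\beta_k^i/k$, and fix $\theta>1$. We first show that
there are $c,C>0$, depending only on $m$ and $\theta$, such that for
$E\in\{G,B\}$,
\begin{equation}\label{eq:count}
c\,U_i(\theta d_E)\le P_i(E)\le C\,U_i(d_E).
\end{equation}
Assume $E\neq\emptyset$, and note that $(k/m)^m\le|S_k|\le(3k)^m$. A scenario
in $E$ has two coordinates that differ by at most one. So
$|E\cap S_k|\le3m^2(3k)^{m-1}$, and the intersection is empty for $k<d_E$. This
gives the upper bound.

For $k\ge\theta d_E$, start from a nearest scenario of $E$. Raise the two
candidates of its pair equally, and lower each other candidate, all by integers
in $[0,(k-d_E)/m]$. By Lemma~\ref{lem:pairs}(a), we obtain at least
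$((1-1/\theta)k/m)^{m-1}$ points of $E\cap S_k$. This gives the lower bound.

The definition of the masses also gives, for $x\ge2$,
\begin{equation}\label{eq:U}
\frac{U(x/\lambda_i)}{2\lambda_i}\le U_i(x)
\le\frac{U((x-1)/\lambda_i)}{\lambda_i}.
\end{equation}

(i) For $x\ge2$ we have $4x+12\le32(x-1)$, so~\eqref{eq:U} yields
$U_i(x)\le2D_U^5\,U_i(4x+12)$. For $x<2$ we have
$U_i(x)\le\beta^i_1+U_i(2)$, where $\beta_1^i\le\sup\varphi/\lambda_i$ and
$U_i(2)\ge U(2)/(2\lambda_i)>0$. Hence $U_i(x)\le C'U_i(4x+12)$ for all
$x\ge0$, with $C'$ depending only on $\varphi$.

If a move is not cautious, then $2d_B\le4d_G+12$ by Lemma~\ref{lem:geometry}.
Taking $\theta=2$ in~\eqref{eq:count}, we get $P_i(G)\le(CC'/c)P_i(B)$. So for
$\kappa\ge CC'/c$ all improving moves are cautious, and
Lemma~\ref{lem:acyclic} applies.

(ii) Take $\theta=2^{1/(4p)}$, and use Proposition~\ref{prop:cycle} with
$\rho=\theta^3$. Since $D_U=\infty$, the ratio $U(u)/U(\theta u)$ is unbounded.
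Choose $u$ with $c\,U(u)>2\kappa C\,U(\theta u)$, and put
$\lambda_i=\theta r_i/u$. For large $r_0$ we have $\lambda_i\ge1$ and
$\rho r_i-1\ge\theta^2r_i$. By~\eqref{eq:count} and~\eqref{eq:U}, every move
satisfies
\[P_i(G)\ge\frac{c\,U(u)}{2\lambda_i}
>\frac{\kappa C\,U(\theta u)}{\lambda_i}\ge\kappa P_i(B).\]
All moves are therefore improving. \qed
\end{proof}

Pareto radii fall under (i), and uniform, exponential and half-normal radii
under (ii). The wave also applies to independent errors.

\begin{corollary}
Let all voters give the scenario $z$ a probability proportional to
$\exp(-\|z-t\|_2^2/2\sigma^2)$. For all $\sigma>0$, $\kappa\ge1$ and $m$ at
least an absolute constant, some election with $m$ candidates cycles from the
truth.
\end{corollary}

\begin{proof}
Use Proposition~\ref{prop:cycle} with $p=2$ and $\rho=4/3$. The total weight of
$G$ is at least $e^{-r_i^2/2\sigma^2}$. On $B$ we have
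$\|z-t\|^2\ge\rho r_i^2+(1-1/\rho)\|z-t\|^2$, so its total weight is at most
$C(m,\sigma)e^{-\rho r_i^2/2\sigma^2}$. Take $r_0$ large. \qed
\end{proof}

\section{Conclusion and future work}

For graded $\ell_p$ beliefs and direct gains, the pessimism needed for
convergence is determined by one number, the doubling constant of the tail.
Pessimism guarantees convergence only if voters keep giving weight to poll
errors much larger than those they expect. This requirement cannot be met with
finitely many neighborhoods, and it reappears for probabilistic voters.

Several questions remain. We have not treated $\alpha=\alpha^*$, nor found the
exact threshold at a given small scale. Our $m_0$ is very large, and elections
with few candidates may need less pessimism. Finally, it would be useful to
know the threshold when voters always choose a move of maximal Hurwicz value.

\begin{thebibliography}{99}
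\bibitem{bgt} Bingham, N.H., Goldie, C.M., Teugels, J.L.: Regular Variation.
Cambridge University Press (1987)
\bibitem{kmrx23} Kavner, J., Meir, R., Rossi, F., Xia, L.: Convergence in
multi-issue iterative voting under uncertainty. In: IJCAI (2023)
\bibitem{kloeckner} Kloeckner, B.: Cycles in synchronous iterative voting:
general robustness and examples in approval voting. arXiv:2001.04216 (2020)
\bibitem{lmop19} Lev, O., Meir, R., Obraztsova, S., Polukarov, M.: Heuristic
voting as ordinal dominance strategies. In: AAAI (2019). arXiv:1811.05529
\bibitem{meir15} Meir, R.: Plurality voting under uncertainty. In: AAAI (2015).
Full version: arXiv:1411.4949
\bibitem{mlr14} Meir, R., Lev, O., Rosenschein, J.S.: A local-dominance theory
of voting equilibria. In: ACM EC (2014)
\bibitem{mprj10} Meir, R., Polukarov, M., Rosenschein, J.S., Jennings, N.R.:
Convergence to equilibria in plurality voting. In: AAAI (2010)
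\bibitem{mprj17} Meir, R., Polukarov, M., Rosenschein, J.S., Jennings, N.R.:
Acyclic games and iterative voting. arXiv:1606.05837 (2016)
\bibitem{mw93} Myerson, R.B., Weber, R.J.: A theory of voting equilibria.
American Political Science Review 87(1), 102--114 (1993)
\bibitem{sd26} Surugue, H., Destercke, S.: An enriched model of strategic
voting under uncertainty. arXiv:2605.15786 (2026)
\bibitem{walley} Walley, P.: Statistical Reasoning with Imprecise
Probabilities. Chapman and Hall (1991)
\bibitem{wbw26} Weigel, M., Berriaud, D., Wattenhofer, R.: Trembling toward
Duverger: convergence and cycles in synchronous plurality dynamics.
arXiv:2610.23330 (2026)
\end{thebibliography}

\clearpage
\appendix
\begin{center}\Large\bfseries Technical Appendix\end{center}

\section{Complete proof of Proposition~\ref{prop:cycle}}\label{app}

Choose $\eta\in(0,1/4)$ with $\delta(1-4\eta)\ge\rho(1+3\eta)$. Choose integers
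$K\ge(2/\eta)^p$ and $q\ge16/\eta$, and set
\[h=4q,\qquad L=Kh,\qquad\Lambda=L+h.\]
These numbers depend only on $p$ and $\rho$.

\subsection{From gaps to distances}

\begin{lemma}\label{lem:clean}
Let $r\ge4/\eta$. Suppose that, for a move from $a$ to $b$, at least $K$
candidates have gap at most $\eta r$, that $g_b\le(1+\eta)r$, and that
$g_x+g_y\ge(2-\eta)r$ for every bad pair $(x,y)$. Then the move meets the
requirements of Proposition~\ref{prop:cycle} with $r_i=(1+3\eta)r$.
\end{lemma}

\begin{proof}
Take $w\notin\{a,b\}$ with $g_w\le\eta r$. Since $g_w+g_b<(2-\eta)r$, the pair
$(w,b)$ is not bad, so it is good. Lemma~\ref{lem:pairs}(b) realizes it within
distance $g_w+g_b+4\le(1+3\eta)r$, in a scenario where every ballot other than
$b$ elects $w$.

Now let $z=t+\xi$ realize a bad pair $(x,y)$. We may assume $\|\xi\|<2r$. One
of the $K$ candidates then has $|\xi_j|<2r/K^{1/p}\le\eta r$, so
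$\max_j z_j\ge\max_j t_j-2\eta r$. Lemma~\ref{lem:pairs}(a) gives
$\xi_x\ge g_x-3\eta r$ and $\xi_y\ge g_y-3\eta r$. Hence
\[\|\xi\|\ge2^{1/p-1}(\xi_x+\xi_y)\ge2^{1/p-1}(2-7\eta)r
\ge\delta(1-4\eta)r\ge\rho r_i,\]
as required. \qed
\end{proof}

\subsection{A wave on the line}

We place finitely many \emph{tokens} on \emph{columns} indexed by $\Z$. Each
token has a fixed \emph{radius} in $\{q+1,\dots,h\}$. Let $H_j$ be the number
of tokens on column $j$, and let $g_j=\max_kH_k-H_j$. A column $b$ is
\emph{open for radius $r$} if at least $K$ columns have gap at most $3$, and
\[g_b\le r+3,\qquad g_b+g_j\ge2r-8\quad\text{for all }j>b.\]
A jump of a token of radius $r$ from $a$ to $b>a$ is \emph{admissible} if, just
before it, $b$ is open for $r$ and $g_a+g_j\ge2r-8$ for all $j<a$. Given an
integer $Q$, \emph{block} $k$ is the interval $[kQ,(k+1)Q)$.

\begin{lemma}\label{lem:wave}
There are an integer $Q$ and a sequence of admissible jumps, divided into
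finite periods indexed by $k\in\Z$, with the following properties.
\begin{enumerate}
\item[(W1)] At the start of period $k$, all tokens are in blocks $k-1$ and $k$.
During the period they stay in blocks $k-1$, $k$ and $k+1$.
\item[(W2)] The maximal height is always at least $h$.
\item[(W3)] At some moment of period $k$, called its \emph{summit}, the maximal
height is at least $2h$, and block $k$ has an open column for every radius.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The hill.} A \emph{kit} consists of $q$ tokens with radii
$q+1,\dots,2q$. For a multiple $x$ of $h$, the \emph{hill at $x$} consists of:
\begin{itemize}
\item for each $d\in\{q+1,\dots,h\}$, \emph{row} $d$, which has one token of
radius $d$ on each column of $[x,x+L+d)$;
\item a \emph{cap}, which is a kit on a single column, on each of
$x,x+h,\dots,x+L$;
\item for each $x'\in\{x-h,x,\dots,x+L-h\}$, a \emph{spare kit at $x'$}, whose
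token of radius $d$ is on column $x'+d-1$.
\end{itemize}
To \emph{shift} a row is to move its leftmost token to the column just after
its right end. The following \emph{stride} turns the hill at $0$ into the hill
at $h$.
\begin{enumerate}
\item Move the cap on column $0$, token by token, to form a spare kit at $L$.
\item For $k=h,h-1,\dots,q+1$, shift rows $q+1,\dots,k$ in this order. Row $d$
is shifted $h-d+1$ times, so all rows now end on column $L+h$.
\item Move the spare kit at $-h$, token by token, to form a cap on $L+h$.
\item For $k=2,\dots,h$, shift rows $h,h-1,\dots,\max(k,q+1)$ in this order.
Row $d$ is shifted $d-1$ times, so all rows now begin on column $h$.
\end{enumerate}
Row $d$ is always contained in row $d+1$. Indeed, at the start of round $k$ of
step 2, the rows of index at most $k+1$ share their left end. At the start of
round $k$ of step 4, the rows of index at least $k-1$ share their right end.
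Since consecutive rows differ in length by one, the stated orders preserve the
inclusions. All caps stay within row $q+1$, and the $K$ caps on $h,\dots,L$
stay complete.

Let the \emph{depth} $\gamma_j$ be $h$ minus the number of row and cap tokens
on column $j$. It is nonnegative, and it is zero on complete caps. Each jump of
a token of radius $r$ from $a$ to $b$ satisfies
\begin{equation}\label{eq:depth}
\gamma_b\le r,\qquad\gamma_a+\gamma_j\ge2r-2\ \ (j<a),\qquad
\gamma_b+\gamma_j\ge2r-2\ \ (j>b).
\end{equation}
There are three cases to check.
\begin{itemize}
\item In a shift of row $r$, the columns $j\le a$ carry no cap and no row of
index less than $r$, so $\gamma_j\ge r-1$. The columns $j\ge b$ carry no cap
and no row of index at most $r$, so $\gamma_j\ge r$. Column $b$ carries all
other rows, so $\gamma_b=r$.
\item In step 1, $\gamma_j=h\ge2r$ for $j<a$. Also $\gamma_b=r-1$, and
$\gamma_j\ge r$ for $j>b$.
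\item In step 3, $\gamma_b\le q$, and $\gamma_j=h\ge2r$ for $j\le a$ and for
$j>b$.
\end{itemize}
By repeating strides, the hill can \emph{walk} from $x$ to any larger multiple
$x'$ of $h$. During the walk, all caps and all targets of jumps lie in
$[x,x'+\Lambda)$.

\smallskip\noindent
\emph{The road.} We add \emph{road tokens} of radius $h$. They jump only while
the hill rests at some $x$, and only from a column $a<x$ to a column
$b\ge x+\Lambda$. Such jumps also satisfy~\eqref{eq:depth}, because all depths
involved equal $h$.

Let $F$ be the current largest number of road tokens on a column. We will
maintain the following condition.
\begin{quote}
(R) The columns of all caps, and the target of the current jump, each carry at
least $F-2$ road tokens.
\end{quote}
A column carries at most one spare token, so $H_j\le F+h-\gamma_j+1$ for all
$j$. On the columns in (R), $H_j\ge F+h-\gamma_j-2$. Thus the maximal height is
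between $F+h-2$ and $F+h+1$. It follows that $g_j\ge\gamma_j-3$ everywhere, and
$g_j\le\gamma_j+3$ on the columns in (R). Together with~\eqref{eq:depth}, this
makes every jump admissible.

\smallskip\noindent
\emph{One period.} Put $v_h=(h+1)\Lambda$. For $e=h,\dots,1$, define
\[n_e=\sum_{k=e}^h(v_k-k\Lambda),\qquad v_{e-1}=v_e+\Lambda+n_e,\]
and let $Q=v_0$. All these numbers are multiples of $\Lambda$, and hence of
$h$. \emph{Layer} $e$ is the interval $[e\Lambda,v_e)$. The layers are nested,
and layers $e,\dots,h$ have total length $n_e$. Period $0$ starts with the hill
at $0$ and one road token on each column of $[-n_1,0)$.
\begin{itemize}
\item \emph{Ascent.} For $e=1,\dots,h$, with the hill at $(e-1)\Lambda$, move
one road token from $[-n_1,0)$ to each column of layer $e$. Then walk to
$e\Lambda$. In this stage $F\le e$, and all caps and targets lie in
$[(e-1)\Lambda,v_e)$, where there are at least $e-1$ road tokens per column.
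\item \emph{Descent.} For $e=h,\dots,1$, walk to $v_e$. The $n_e$ tokens that
formed layers $e,\dots,h$ are now to the left of $v_e$. Move them to
$[v_e+\Lambda,v_{e-1})$, one per column. This stage starts with layers
$1,\dots,e$ and at most one more road token per column, so $F\le e+1$
throughout. All caps and targets lie in $[h\Lambda,v_{e-1})$, where there are
at least $e-1$ road tokens per column.
\item \emph{End.} Walk to $Q$. Here $F=1$.
\end{itemize}
So (R) always holds. At the end, the hill is at $Q$ and there is one road token
on each column of $[Q-n_1,Q)$. This is the initial position translated by $Q$,
up to permuting tokens of equal radius. We repeat the period in both directions
of time.

Property (W1) follows from $n_1,\Lambda\le Q$, and the complete caps give (W2).
The summit is the end of the ascent, when the hill stands on $h$ layers. For
$b=h\Lambda+L+r-1$ we then have $\gamma_b=r-1$, and $\gamma_j\ge r$ for $j>b$.
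Column $b$ carries $F=h$ road tokens, so it is open for $r$. This proves (W3).
\qed
\end{proof}

\subsection{Closing the line into a circle}

Let $n_0$ be the number of tokens, let $N=7n_0$, and let $A$ be a positive
integer. The \emph{circle candidates} are the elements of $\Z/NQ\Z$. For each
token $\tau$ and each $c\in\Z/N\Z$, create a \emph{group} of $A$ voters with
the order
\[cQ\prec cQ+1\prec\dots\prec cQ+NQ-1.\]
If $\tau$ has radius $r$, these voters have $r_i=(1+3\eta)ANr$. We take $A$
large enough that all these radii are at least $r_0$.

Normally a group \emph{follows} its token: it votes for the token's column
modulo $NQ$, and its members copy each jump one at a time. For every integer
$k\equiv c\pmod N$, the group makes the following detour.
\begin{enumerate}
\item It stops following at the start of period $k-1$.
\item At the summit of period $k+1$, it moves to a column of block $k+1$ that
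is open for $r$.
\item At the first jump of $\tau$ in period $k+3$ or later, it moves to the
target of that jump, and follows $\tau$ again.
\end{enumerate}
By (W1), $\tau$ lies in a block at most $k+3$ at the start of period $k+3$, and
in a block at least $k+4$ at the start of period $k+5$. So the detour ends in
period $k+3$ or $k+4$. At any time, at most six groups per token are on a
detour.

We first check the moves using the gaps of the tokens. Between two consecutive
stops, a group moves only in periods $k+1,\dots,k+N-2$. In these periods all
tokens lie in $[kQ,(k+N)Q)$. Identify the candidates with this interval, on
which the group's preference is increasing. The bad pairs are then $(a,j)$ with
$j<a$, and $(j,b)$ with $j>b$. Every target $b$ is open for $r$, so the latter
pairs have gap sum at least $2r-8$. So do the former:
\begin{itemize}
\item When a jump is copied, this is admissibility.
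\item At the summit, $a$ lies in block $k+N-2$ or $k+N-1$. These blocks hold no
tokens in period $k+1$, so $g_a\ge2h\ge2r$ by (W3).
\item When the detour ends, $a$ lies in block $k+1$, and all tokens lie in
blocks at least $k+2$. So $g_a,g_j\ge h\ge r$ by (W2).
\end{itemize}

We now pass to the actual scores. If all voters were on their tokens' columns,
candidate $j$ would have $ANH_j$ votes. At most $AN$ voters have already copied
the current jump, at most $6An_0$ are on a detour, and $t$ omits the mover.
Hence $|t_j-ANH_j|\le2AN$. In units of $AN$, actual gaps differ from token gaps
by at most $4$. In these units, $K$ candidates have gap at most $7$, the target
has gap at most $r+7$, and every bad pair has gap sum at least $2r-16$. Since
$\eta r\ge16$, Lemma~\ref{lem:clean} applies with $ANr$ in place of $r$.

Starting from the beginning of period $0$, we have an infinite sequence of the
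required moves. It remains valid if we add the same number of fixed votes to
every circle candidate. It also remains valid if we add new candidates whose
scores are lower than those of all circle candidates, by at least twice the
largest group radius.

\subsection{Starting from the truthful profile}

Let $m'=NQ$ and $m_0=m'+2$. Add two candidates $\top$ and $\bot$, together with
$m-m_0$ candidates who never receive a vote. Group voters rank $\top$ first and
$\bot$ last. Let $V$ be their number, and choose an integer
$\Delta\ge V+4\max_i r_i+1$, where the maximum is over group voters. Put
$J=(m'+2)\Delta$.

Call $\bot$ and the circle candidates \emph{serious}. Give each serious
candidate $I$ truthful supporters who never move and have radius $r_0$. For
each serious candidate $c$, also create $J$ \emph{helpers}, who rank $\top$
first and $c$ second, and have radius $\max(r_0,2J+4)$. In the truthful
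profile, all group voters and helpers vote for $\top$. We choose $I$ last, so
large that the non-serious candidates are always as far behind as needed below.

Suppose that all serious scores lie in $[I,I+J]$, and let a helper move from
$\top$ to her candidate $c$. Every bad pair contains $\top$, so
Lemma~\ref{lem:pairs}(c) shows that $d_B$ exceeds twice her radius when $I$ is
large. For any other serious candidate $w$, the pair $(w,c)$ is good.
Lemma~\ref{lem:pairs}(b) realizes it within distance $2J+4$, in a scenario
where every ballot other than $c$ elects $w$. So the move meets the
requirements, and helpers can raise serious scores freely within this range.

List the circle candidates as $c_1,\dots,c_{m'}$. For $j=1,\dots,m'$, use
helpers to raise $c_j$ and $\bot$ to $I+j\Delta$. Then let the group voters who
should begin period $0$ on $c_j$ move there from $\top$. After each such move,
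a helper raises $\bot$ by one, so that the two candidates stay tied.

In each of these group moves, the good pair $(\bot,c_j)$ is realized within
distance $4\le r_i$, again with $c_j$ the only best ballot. Every bad pair
contains a candidate other than $c_j$ and $\bot$, whose gap is at least
$\Delta-V\ge4r_i+1$. Thus $d_B\ge2r_i$ by Lemma~\ref{lem:pairs}(c).

Finally, use helpers to raise each circle candidate to $I+(m'+1)\Delta$ plus
its number of group voters. All serious scores have stayed in $[I,I+J]$. The
circle candidates now have equal numbers of votes from outside the groups, and
every other candidate is at least $\Delta-V$ below that number. The infinite
sequence of the previous subsection can therefore begin. Since $m_0$ depends
only on $p$ and $\rho$, this proves Proposition~\ref{prop:cycle}. \qed

\end{document}
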